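# How often is a nearly square random design well conditioned? Optimal dimension-free tail bounds and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condition number of an $n\times p$ Gaussian design blows up as $n$ approaches $p$. We ask how likely a design with arbitrary i.i.d. rows is to escape this blow-up. Let $C(|n-p|+1)\le t\le p$. With no assumption on the law of the rows, we show that the condition number is at most $p/t$ with probability at most $e^{-ct}$. If the rows are $L$-sub-Gaussian, with arbitrary dependence among their coordinates, the smallest singular value exceeds $Lt/\sqrt p$ with probability at most $\exp(-ct^2/\log t)$. Square examples show that both exponents have the optimal order among bounds that do not depend on $p$. Thus the Gaussian bound $e^{-ct^2}$, known for i.i.d. sub-Gaussian entries, fails for sub-Gaussian rows by exactly one logarithm in the exponent. A small-ball condition restores it. All three bounds extend to intermediate singular values. We give applications to moment growth and to preconditioned gradient descent.

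## 1. Introduction

The condition number $\kappa(X)$ of a design matrix $X\in\mathbb R^{n\times p}$ controls the stability of least squares and the cost of solving Gram systems. Sarkar, Khare and Srivastava [1] study its moments for Gaussian rows with a well-conditioned covariance, when $p/n\to\gamma$. The moments stay bounded for $\gamma\ne1$ and diverge for $\gamma=1$, and no rate is given for the divergence. They also show that a sub-Gaussian design can be far worse conditioned than a Gaussian one. We consider the opposite direction. Near $n=p$, how much can a different design improve the chance of a small condition number?

For square matrices with independent entries, this question has a long history. Szarek [2] showed that a $p\times p$ Gaussian matrix has smallest singular value at least $t/\sqrt p$ with probability $\exp(-\Theta(t^2))$. For i.i.d. sub-Gaussian entries, Rudelson and Vershynin [3] established the scale $p^{-1/2}$. Nguyen and Vu [4] obtained the tail bound $e^{-ct}$, and Wei [5] obtained it for intermediate singular values. Litvak, Tikhomirov and Tomczak-Jaegermann [6] reached the Gaussian bound $e^{-ct^2}$, both for the smallest singular value and for the event $\{\kappa\le p/t\}$. Recently, Fernandez and Polavarapu [7] extended Wei's bound to independent, standardized, uniformly anti-concentrated entries.

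Less is known when only the rows are independent, which is the usual statistical model. Gregoratti and Maran [8] proved that $\mathbb E\kappa=\infty$ for square matrices with i.i.d. rows. Mourtada [9] and Holzmüller [10] gave distribution-free lower bounds on expected least-squares risks. Such expectations can be driven by rare, nearly singular samples, so they do not bound the probability of good conditioning.

Our first result, Theorem 2.1, bounds this probability by $e^{-ct}$ for every law of the rows, in the range $C(|n-p|+1)\le t\le p$. Our second, Theorem 2.2, gives the tail $\exp(-ct^2/\log t)$ for the smallest singular value of a matrix with sub-Gaussian rows, in the same range. Neither needs centering, isotropy or anti-concentration.

Section 4 shows how far these bounds can be improved. A design that occasionally produces a multiple of a signed permutation matrix shows that both exponents are optimal as functions of $t$ alone. In particular, the theorem of [6] does not extend to isotropic sub-Gaussian rows. A block design matches the first exponent up to a factor $\sqrt{\log(ep/t)}$, in every dimension and for all $\sqrt{\log(ep)}\le t\le p$. Finally, Theorem 4.3 recovers $e^{-ct^2}$ for sub-Gaussian rows that satisfy a small-ball condition.

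Section 2 contains the main theorems, Section 3 the applications, and Section 4 the examples and the remaining questions. Four auxiliary lemmas are proved in the appendix.

### 1.1 Notation and definitions

The rows $x_1,\dots,x_n$ of $X$ are i.i.d. with law $\mu$ on $\mathbb R^p$, and $x$ is a further independent copy. Put $d=\min(n,p)$. The singular values of $X$ are $s_1\ge\dots\ge s_d$. We set $\kappa=s_1/s_d$, with $\kappa=\infty$ if $s_d=0$. The submatrix of rows indexed by $S$ is $X_S$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and all projections are orthogonal. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

The law $\mu$ is *isotropic* if $\mathbb Ex=0$ and $\mathbb Exx^\top=I$. It is *$L$-sub-Gaussian* if $\mathbb E\exp(\langle u,x\rangle^2/L^2)\le2$ for every unit vector $u$. The unit sphere of an $r$-dimensional space has a $\frac12$-net of at most $5^r$ points. Hence, for $L=1$ and every projection $P$,
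$$\mathbb E\exp(\|Px\|^2/4)\le10^{\operatorname{rank}P}.\tag{1}$$

## 2. Main results

Throughout, $k\ge0$ is an integer and
$$C(k+|n-p|+1)\le t\le p,\tag{2}$$
where $C$ is sufficiently large. The smallest singular value corresponds to $k=0$.

**Theorem 2.1 (Arbitrary rows).** *For every law $\mu$, under (2),*
$$\mathbb P\Big(s_{d-k}\ge\frac tp\,s_1>0\Big)\le e^{-ct}.$$
*In particular, $\mathbb P(\kappa\le p/t)\le e^{-ct}$. If $\mathbb Exx^\top\preceq I$, then also $\mathbb P(s_{d-k}\ge t/\sqrt p)\le e^{-ct}$.*

The proof distinguishes two ways for a square matrix to have few small singular values. In the first, most rows are far from the span of the other rows. We treat this case by adapting the distance argument of [6].

In the second, the distances are small but the dual vectors are nearly orthogonal. In [6], small distances are excluded by Nguyen's overcrowding estimate [11], which fails for general rows. Instead, we condition on this event, hide a random set $S$ of rows, and resample them. The resampled rows must have a large component orthogonal to the visible rows. For a fresh draw from $\mu$ this is unlikely, because $S$ is random. An entropy inequality turns the discrepancy into a probability bound. The choice of $S$ is in the spirit of the random selection of Bourgain and Tzafriri [12].

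**Reduction to square matrices.** Extend the sample if necessary, and let $X^\circ$ consist of its first $p$ rows. By interlacing,
$$s_{d-k}(X)\le s_{p-k'}(X^\circ),\qquad k'=k+|n-p|.$$
So we may assume $n=p$ whenever we bound $\mathbb P(s_{d-k}\ge t/\sqrt p)$. Put
$$s=t/\sqrt p,\qquad G=\{s_{p-k}\ge s\}.$$

For $X\in G$, fix a singular value decomposition measurably. Let $\tilde X$ be obtained by raising to $s$ all singular values below $s$. Then
$$\begin{gathered}\operatorname{rank}(\tilde X-X)\le k,\qquad\|\tilde X-X\|\le s,\qquad\|\tilde X^{-1}\|\le1/s,\\ \|X^\top\tilde X^{-\top}\|\le1,\qquad\|\tilde X^{-\top}X^\top\|\le1.\end{gathered}\tag{3}$$
Define
$$v_i=\tilde X^{-1}e_i,\qquad u_i=v_i/\|v_i\|,\qquad D_i=\|v_i\|^{-2},\qquad\|z\|_X=s\|\tilde X^{-\top}z\|.$$
Thus $D_i$ is the squared distance from row $i$ of $\tilde X$ to the span of its other rows. We have
$$\|z\|_X\le\|z\|,\qquad\sum_{i=1}^p\frac{\langle z,u_i\rangle^2}{D_i}=\frac{\|z\|_X^2}{s^2}.\tag{4}$$
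Let $P_S$ be the projection onto $E_S=\operatorname{span}\{u_i:i\in S\}=\ker\tilde X_{S^c}$.

Given a threshold $B$, let $G_{\rm far}$ be the part of $G$ where more than $p/2$ of the $D_i$ exceed $B$. Let $G_{\rm near}=G\setminus G_{\rm far}$.

**Lemma 2.1 (Large distances).** *Let $256\le B\le p$, $m=\lfloor B/256\rfloor$ and $k\le m/8$. Then*
$$\mathbb P(G_{\rm far})\le8^m\beta^{m/8},\qquad\beta=\sup_{\operatorname{rank}P\le9m/8}\mathbb P(\|Px\|^2\ge16m).$$
*If $\mu$ is $1$-sub-Gaussian, then $\beta\le e^{-m}$.*

**Hiding and resampling rows.** We may assume $\mathbb P(G_{\rm near})>0$. Fix $0<A\le B$ and put
$$\varepsilon=e^{-40},\qquad N=\lfloor\varepsilon t^2/A\rfloor,\qquad H=-\log\mathbb P(G_{\rm near}).$$
Our choices of $A$ will always give $N\ge1$. We write $\mathbb P_*$ and $\mathbb E_*$ for the following experiment.

1. Draw $X$ conditionally on $G_{\rm near}$, and set $w_i=\min(1,A/D_i)\,\mathbf 1\{D_i\le B\}$.
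2. Start from $S=\emptyset$ and perform $N$ rounds. In each round, draw a uniform index $i\in\{1,\dots,p\}$ and *propose* it with probability $w_i$, using fresh randomness. Add a proposed index to $S$ if $\|P_Su_i\|^2\le\frac12$ for the current $S$. Let $\omega$ record the $N$ indices drawn and the rounds in which an addition took place.
3. Given $(\omega,X_{S^c})$, let $X'$ be a conditionally independent copy of $X$.
4. Draw $x\sim\mu$ independently of everything else.

Primes denote objects built from $X'$. Note that $X'_{S^c}=X_{S^c}$, and that $(X',\omega)$ has the same law as $(X,\omega)$. We call a vector $z\neq0$ *captured* if
$$\|z\|_X\le6\|P_Sz\|.$$

**Lemma 2.2 (Entropy bound).** *For every measurable $\varphi(\cdot)=\varphi(\cdot\,;X,\omega)\ge0$,*
$$\mathbb E_*\sum_{i\in S}\varphi(x_i')\le H+N+N\,\mathbb E_*\big[e^{\varphi(x)}-1\big].$$

**Lemma 2.3 (Resampled rows).** *There is a random set $K\subseteq S$ with the following properties.*

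*(i) $D_i'\le B$ for $i\in K$, and $\mathbb E_*\sum_{i\in K}\max(1,D_i'/A)\ge N/4$.*

*(ii) For all but at most $8k$ indices $i\in K$, the row $x_i'$ is captured and $\|P_Sx_i'\|^2\ge D_i'/8$.*

*(iii) For all $i\in K$, $\|P_Sx_i'\|^2\le8D_i'$.*

**Lemma 2.4 (A fresh row).** *For every $\mu$, $\mathbb P_*(x\text{ is captured})\le98\varepsilon$. If $\mu$ is $1$-sub-Gaussian and $a\ge8\log(10N)$, then*
$$\mathbb E_*\Big[\exp\Big(\frac{\|P_Sx\|^2}{16a}\Big)\mathbf 1\{x\text{ is captured}\}\Big]\le13.$$

*Proof of Theorem 2.1.* Put $\beta_0=(8e)^{-8}$. Suppose first that
$$\mathbb P(\|Px\|^2>\operatorname{rank}P)\le\beta_0\quad\text{for every projection }P.\tag{5}$$
Reduce to $n=p$ and take $A=B=t$. Lemma 2.1 gives $\mathbb P(G_{\rm far})\le e^{-\lfloor t/256\rfloor}$. For $\varphi(z)=16\cdot\mathbf 1\{z\text{ is captured}\}$, Lemmas 2.2–2.4 give
$$4N-128k\le H+N+98\varepsilon e^{16}N\le H+2N.$$
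By (2), $128k\le N=\lfloor\varepsilon t\rfloor$, so $H\ge N$. Thus (2) and (5) imply
$$\mathbb P(s_{d-k}\ge t/\sqrt p)\le e^{-ct}.\tag{6}$$

If $\mathbb Exx^\top\preceq I$, then $\sqrt{\beta_0}\,x$ satisfies (5) by Markov's inequality. Applying (6) to this law, with $\sqrt{\beta_0}\,t$ in place of $t$, proves the last assertion.

Now let $\mu$ be arbitrary and $X$ rectangular. Let $\sigma\ge0$ be the least number such that
$$\mathbb P(\|Px\|^2>\sigma^2\operatorname{rank}P)\le\beta_0\quad\text{for every }P.$$
Such numbers exist because $\|Px\|\le\|x\|$, and their infimum is admissible by monotone convergence.

If $\sigma=0$, then (6) applies to every multiple of $x$. Hence $\mathbb P(s_{d-k}>0)\le e^{-ct}$, and we are done.

If $\sigma>0$, some projection $P$ of rank $r\ge1$ satisfies $\mathbb P(\|Px\|^2>\sigma^2r/2)>\beta_0$. By Chernoff's bound, at least $\beta_0n/2$ rows have $\|Px_i\|^2>\sigma^2r/2$, except with probability $e^{-\beta_0n/8}$. In that case
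$$rs_1^2\ge\|XP\|_F^2\ge\beta_0n\sigma^2r/4.$$
Since $n\ge p/2$ by (2), the inequality $s_{d-k}\ge ts_1/p$ then forces $s_{d-k}\ge\sigma t'/\sqrt p$, where $t'=t\sqrt{\beta_0/8}$. Apply (6) to $x/\sigma$ and $t'$. ∎

The test function above charges each hidden row a constant. For sub-Gaussian rows, we can charge row $i$ an amount of order $1+D_i/\log t$. The weights $w_i$ are chosen to balance this charge.

**Theorem 2.2 (Sub-Gaussian rows).** *If $\mu$ is $L$-sub-Gaussian, then under (2),*
$$\mathbb P\Big(s_{d-k}\ge\frac{Lt}{\sqrt p}\Big)\le\exp\Big(-\frac{ct^2}{\log t}\Big).$$

*Proof.* We may assume $L=1$ and $n=p$. Take
$$a=8\log(10t^2),\qquad A=4096a,\qquad B=t.$$
Under (2), we have $A\le B$ and $1\le N\le t^2$. Lemma 2.1 gives $\mathbb P(G_{\rm far})\le e^{-ct^2}$.

For $G_{\rm near}$, use
$$\varphi(z)=16\max\big(1,\,8\|P_Sz\|^2/A\big)\,\mathbf 1\{z\text{ is captured}\}.$$
We have $\varphi(z)\le16+\|P_Sz\|^2/(32a)$. The Cauchy–Schwarz inequality and Lemma 2.4 therefore give
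$$\mathbb E_*[e^{\varphi(x)}-1]\le e^{16}(13\cdot98\varepsilon)^{1/2}\le1.$$

By Lemma 2.3(ii), $\varphi(x_i')\ge16\max(1,D_i'/A)$ for all but $8k$ indices of $K$. Each omitted term is at most $16t/A$. Lemmas 2.2 and 2.3(i) now yield
$$4N-128kt/A\le H+2N.$$
Since $N\ge\varepsilon t^2/(2A)$ and $k\le\varepsilon t/256$, we obtain $H\ge N\ge ct^2/\log t$. ∎

**Remark 2.1.** Both theorems need identically distributed rows. A diagonal matrix of independent signs has independent sub-Gaussian rows, yet $\kappa=s_p=1$. Accordingly, Theorem 2.1 does not contain the result of [7], which allows entries with different laws.

## 3. Applications: moments and Gram linear systems

### 3.1 Moment growth

For square standard Gaussian matrices, the $L^r$ norms of $p/\kappa$ and of $\sqrt p\,s_p$ are $O(\sqrt r)$, uniformly in $p$ [2, 6]. We can now determine the corresponding rates for i.i.d. rows.

**Corollary 3.1.** *Let $n=p$ and $r\ge2$. Up to absolute constant factors,*
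$$\sup_{p,\mu}\big(\mathbb E(p/\kappa)^r\big)^{1/r}\asymp r,\qquad\sup_{p,\mu}\big(\mathbb E(\sqrt p\,s_p)^r\big)^{1/r}\asymp\sqrt{r\log r}.$$
*The first supremum is over all laws. The second is over isotropic $3$-sub-Gaussian laws.*

*Proof.* Since $p/\kappa\le p$, the first upper bound follows by integrating the tail in Theorem 2.1.

For the second, rescale to $L=1$. We have $s_p\le\min_i\|x_i\|$, so (1) gives, for $t\ge5p$,
$$\mathbb P(s_p\ge t/\sqrt p)\le10^{p^2}e^{-t^2/4}\le e^{-t^2/8}.$$
For $p<t<5p$, use the bound at $t=p$. Thus Theorem 2.2 holds here for all $t\ge C$, and integration gives the upper bound.

Both lower bounds follow from Proposition 4.1 below with $p=\lceil r\rceil$. ∎

### 3.2 Choosing a preconditioner after seeing the data

Consider gradient descent for the Gram system of a full-rank matrix $X$, with step size the reciprocal of the largest eigenvalue. From the worst initialization, it needs at least $\frac12(\kappa(X)^2-1)\log(1/\eta)$ steps to reduce the excess objective by a factor $\eta$ [1, Section 3.3]. This inequality is deterministic. Our exponential tail makes it useful even after a large search for a better conditioned system.

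**Corollary 3.2.** *Let $R_1,\dots,R_M$ be fixed invertible $p\times p$ matrices. For every $n$, $p$ and $\mu$, with probability at least $1-1/(2M)$,*
$$\min_{j\le M}\kappa(XR_j)\ge\frac{cp}{|n-p|+\log(2M)}.$$
*The same bound holds for the best of $M$ independent draws of $X$.*

*Proof.* Each $XR_j$ has i.i.d. rows. Apply Theorem 2.1 with $t=C(|n-p|+\log(2M))$ and take a union bound. If $t>p$, use $\kappa\ge1$. The argument for independent draws is identical. ∎

For independent draws of a square matrix, this is nearly optimal. Suppose $C\log(ep)\le\log M\le p$. Proposition 4.2 gives a design whose best draw has $\kappa\le Cp\sqrt{\log(ep)}/\log M$ with probability at least $\frac12$. For the Gaussian design, the best draw typically has $\kappa\ge cp/\sqrt{\log M}$, by [6].

## 4. Limits of improvement: counterexamples

**Proposition 4.1.** *For every $p\ge2$ there is an isotropic $3$-sub-Gaussian law such that, for $n=p$,*
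$$\mathbb P\big(s_1=s_p=\sqrt{\log p}\big)\ge(2e)^{-p}.$$

*Proof.* With probability $\frac12$, let $x=\pm\sqrt{\log p}\,e_J$, with a uniform sign and a uniform index $J$. Otherwise, let $x\sim\mathcal N(0,(2-p^{-1}\log p)I)$. This law is isotropic.

For a unit vector $u$, convexity gives
$$\frac1p\sum_jp^{u_j^2}\le\frac1p\sum_j(1+pu_j^2)=2.$$
So the first component is $1$-sub-Gaussian. For the second, $\mathbb E\exp(\langle u,x\rangle^2/9)\le(1-4/9)^{-1/2}<2$.

With probability $2^{-p}p!/p^p\ge(2e)^{-p}$, all rows come from the first component and have distinct indices. ∎

For this design,
$$\begin{aligned}\mathbb P(\kappa\le p/t)&\ge e^{-2t}&&\text{at }t=p,\\ \mathbb P(s_p\ge t/\sqrt p)&\ge e^{-2t^2/\log t}&&\text{at }t=\sqrt{p\log p}.\end{aligned}$$
Hence neither exponent in Section 2 can be replaced by a function of $t$ of larger order.

**Remark 4.1.** Let $n=p$, and let $\mu$ be isotropic and $3$-sub-Gaussian. The Paley–Zygmund and Chernoff inequalities, applied to the first column, give $s_1\ge c\sqrt p$ with probability at least $1-e^{-cp}$. By Theorem 2.2,
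$$\mathbb P(\kappa\le p/t)\le e^{-ct^2/\log t}+e^{-cp},\qquad C\le t\le p.$$
Proposition 4.1 shows that the last term cannot be dropped. For large $p$ and $\sqrt{p\log p}\le t\le p$, the largest possible value of this probability is therefore $e^{-\Theta(p)}$.

The next example shows that Theorem 2.1 is close to optimal also when $t$ is much smaller than $p$.

**Proposition 4.2.** *Let $n=p$ and $\sqrt{\log(ep)}\le t\le p$. There is an isotropic law such that*
$$\mathbb P\big(\kappa\le p/t,\ s_p\ge t/\sqrt p\big)\ge\exp\big(-Ct\sqrt{\log(ep/t)}\big).$$

*Proof.* Let $c_0$ be a small absolute constant. If $t>c_0p$, take $x=\pm\sqrt p\,e_J$. Then $s_1=s_p=\sqrt p$ with probability at least $e^{-p}$, which suffices. Assume from now on that $t\le c_0p$.

Let $\Gamma$ be a $q\times q$ standard Gaussian matrix. By Szarek [2] (see also [6, Section 1]), there is $C_1\ge1$ such that
$$\mathbb P(s_q(\Gamma)\ge\tau/\sqrt q)\ge e^{-C_1\tau^2}\qquad(\tau\ge C_1).$$
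We also have the standard bound $\mathbb P(s_1(\Gamma)>2\sqrt q+z)\le e^{-z^2/2}$. With $C_2=2+2\sqrt{C_1}$, these give
$$\mathbb P\big(s_q(\Gamma)\ge\tau/\sqrt q,\ s_1(\Gamma)\le C_2\sqrt q\big)\ge e^{-2C_1\tau^2}\qquad(C_1\le\tau\le\sqrt q).\tag{7}$$

Put $\tau=C_1\sqrt{\log(ep/t)}$ and $\ell=\lceil2C_2t/\tau\rceil$. Since $\tau\le C_1t$, we have $\ell\tau^2\le Ct\tau\le p/2$ when $c_0$ is small. Split the coordinates into $\ell$ blocks whose sizes $p_j$ differ by at most one. Then $\tau^2\le p_j\le2p/\ell$.

To generate a row, choose block $j$ with probability $p_j/p$. Fill that block with independent $\mathcal N(0,p/p_j)$ entries, and put zeros elsewhere. This law is isotropic. By Stirling's bounds, every block $j$ receives exactly $p_j$ rows with probability
$$\frac{p!}{p^p}\prod_j\frac{p_j^{p_j}}{p_j!}\ge\prod_j\frac1{e\sqrt{p_j}}\ge e^{-C\ell\tau^2}.$$
The last step uses $p_j\le p\tau/t$.

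Given such an assignment, $X$ is block diagonal up to a permutation of its rows, with independent Gaussian blocks. The event in (7) holds in every normalized block with probability at least $e^{-2C_1\ell\tau^2}$. In that case
$$s_1\le C_2\sqrt p,\qquad s_p\ge\frac{\tau\ell}{2\sqrt p}\ge\frac{C_2t}{\sqrt p}.$$
The total probability is at least $e^{-C\ell\tau^2}\ge e^{-Ct\tau}$. ∎

### 4.1 The role of small-ball probabilities

In Proposition 4.1, a row has squared length $\log p$, rather than about $p$, with probability $\frac12$. Excluding such behaviour on every large subspace removes the logarithm.

**Theorem 4.3.** *Let $\mu$ be $L$-sub-Gaussian. Suppose that, for some $b\in(0,1]$ and every projection $P$ of rank $r\ge1/b$,*
$$\mathbb P(\|Px\|^2\le bL^2r)\le e^{-br}.\tag{8}$$
*Then $\mathbb P(s_{d-k}\ge Lt/\sqrt p)\le e^{-ct^2}$ under (2), where $c$ and $C$ now depend only on $b$.*

*Proof.* Assume $L=1$ and $n=p$. Take $A=B=\delta t$, where $\delta^2=b\varepsilon/128$. Lemma 2.1 gives $\mathbb P(G_{\rm far})\le e^{-ct^2}$.

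Here $N=\lfloor\varepsilon t/\delta\rfloor$. Under (2), we have $N/8\ge1/b$ and $8B\le bN/8$. Let
$$\varphi(z)=\frac{bN}8\,\mathbf 1\big\{|S|\ge N/8,\ \|P_Sz\|^2\le b|S|\big\}.$$
By (8), $\mathbb E_*[e^{\varphi(x)}-1]\le1$.

Lemma 2.3(i) gives $\mathbb E_*|K|\ge N/4$. Since $|K|\le N$, we have $|K|\ge N/8$ with probability at least $\frac18$. On that event, Lemma 2.3(iii) shows that $\varphi(x_i')=bN/8$ for all $i\in K$. Lemma 2.2 then gives
$$H\ge bN^2/512-2N\ge ct^2.\qquad∎$$

Condition (8) holds for i.i.d. centered sub-Gaussian entries of unit variance, by the concentration of $\|Px\|$ around $\sqrt r$ [13, Corollary 3.1]. In the range (2), Theorem 4.3 therefore contains the singular value bound of [6] and improves the exponent in [5] from $t$ to $t^2$. By a volume estimate, (8) also holds if every $r$-dimensional marginal of $\mu$ has a density bounded by $\Lambda^r$, with $b$ depending on $\Lambda L$.

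We have not determined the optimal bounds as functions of both $p$ and $t$. A factor $\sqrt{\log(ep/t)}$ separates the exponents in Theorem 2.1 and Proposition 4.2. We also do not know whether the logarithm in Theorem 2.2 is needed when $p$ is much larger than $t^2$.

## Appendix A. Proofs of the auxiliary lemmas

### A.1 Proof of Lemma 2.1

On $G_{\rm far}$, a uniformly chosen $m$-element set lies in $\{i:D_i>B\}$ with probability at least $4^{-m}$, because $m\le p/4$. It therefore suffices to fix $S$ with $|S|=m$ and show that
$$\mathbb P(X\in G,\ D_i>256m\text{ for all }i\in S)\le2^m\beta^{m/8}.\tag{9}$$

Suppose this event holds. Put
$$V=\ker X_{S^c},\qquad J=\{i\in S:\|P_Vx_i\|^2\ge16m\}.$$
Since $\operatorname{rank}X\ge p-k$, we have $\dim V\le m+k\le9m/8$. We claim that $|J|>m/8$.

We have $\sum_{i\in S}\|v_i\|^2\le1/256$. So at least half of the squared singular values of the matrix $(v_i)_{i\in S}$ are at most $1/(128m)$. Hence $\|\tilde Xz\|^2\ge128m\|z\|^2$ on a subspace of $E_S$ of dimension at least $m/2$.

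Suppose $|J|\le m/8$. Impose the further conditions $(\tilde X-X)z=0$ and $X_Jz=0$. This leaves a subspace of $V$ of dimension at least $m/4$ on which $\|X_{S\setminus J}z\|^2\ge128m\|z\|^2$. Summing over an orthonormal basis of it gives
$$32m^2\le\sum_{i\in S\setminus J}\|P_Vx_i\|^2\le16m^2,$$
a contradiction. This proves the claim.

The rows in $S$ are independent of $V$. Conditioning on $X_{S^c}$ and taking a union bound over $J$ proves (9). Finally, in the sub-Gaussian case, (1) gives $\beta\le10^{9m/8}e^{-4m}\le e^{-m}$. ∎

### A.2 Proof of Lemma 2.2

Let $\rho$ be the product of $\mu^{\otimes p}$ and the uniform law on $(\{1,\dots,p\}\times\{0,1\})^N$. The indices drawn in the experiment are uniform and independent of $X$. So the law of $(X,\omega)$ has density at most $2^Ne^H$ with respect to $\rho$.

Let $\nu$ be the conditional law of $X_S$ given $(\omega,X_{S^c})$. Under $\rho$, the corresponding conditional law is $\mu^{\otimes S}$, since $S$ is a function of $\omega$. The chain rule for relative entropy gives
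$$\mathbb E_*\operatorname{KL}(\nu\,\|\,\mu^{\otimes S})\le H+N\log2.$$

Given $(X,\omega)$, the matrix $X_S'$ has law $\nu$ and the function $\varphi$ is fixed. By the Donsker–Varadhan inequality,
$$\mathbb E_*\Big[\sum_{i\in S}\varphi(x_i')\,\Big|\,X,\omega\Big]\le\operatorname{KL}(\nu\,\|\,\mu^{\otimes S})+|S|\log\int e^\varphi\,d\mu.$$
The last term is at most $N\int(e^\varphi-1)\,d\mu$. Take expectations. ∎

### A.3 The effect of one round

Condition on $X$ and on the earlier rounds. Fix a vector $z$ and a subspace $F$ of the current $E_S$. Let $F^+=F+\operatorname{span}(u_i)$ if an index $i$ is added in this round, and let $F^+=F$ otherwise.

An added index satisfies $\operatorname{dist}(u_i,F)^2\ge\frac12$, so
$$\|P_{F^+}z\|^2-\|P_Fz\|^2=\frac{\langle z-P_Fz,u_i\rangle^2}{\operatorname{dist}(u_i,F)^2}\le2\langle z-P_Fz,u_i\rangle^2.$$
Index $i$ is proposed with probability at most $A/(pD_i)$. By (4), the conditional expectation over this round satisfies
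$$\mathbb E_*\big[\|P_{F^+}z\|^2-\|P_Fz\|^2\big]\le\frac{2A}{t^2}\|z-P_Fz\|_X^2\le\frac{2\varepsilon}N\|z-P_Fz\|_X^2.\tag{10}$$
This remains true if we also condition on $x$, or on the index and the proposal decision of a later round.

### A.4 Proof of Lemma 2.3

Let $K$ be the set of $i\in S$ for which
$$\operatorname{dist}\big(u_i',\operatorname{span}\{u_j':j\in S\setminus\{i\}\}\big)^2\ge\tfrac12.$$

*Part (i).* This concerns only the law of $(X',\omega)$, so we may argue with $X$. Every added index has $D_i\le B$.

Condition on $X$ and on the event that index $i$ is proposed in round $l$. Let $F_j$ be the span of the vectors added in rounds $1,\dots,j$, omitting round $l$. Apply (10) with $z=u_i$ in each round other than $l$. Since $\|u_i-P_Fu_i\|_X\le1$, the conditional mean of $\|P_{F_N}u_i\|^2$ is at most $2\varepsilon$.

Thus $\|P_{F_N}u_i\|^2\le\frac12$ with conditional probability at least $1-4\varepsilon$. In that case $i$ is added in round $l$ and belongs to $K$.

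No index is added twice, and at least $p/2$ of the weights are positive. For those indices, $\max(1,D_i/A)=1/w_i$. The expectation in (i) is therefore at least
$$N\sum_{i:\,w_i>0}\frac{w_i}p\cdot\frac{1-4\varepsilon}{w_i}\ge\frac N4.$$

*Parts (ii) and (iii).* Let $(y_i)_{i\in S}$ be the basis of $E_S'$ dual to $(v_i')_{i\in S}$. By duality and the definition of $K$, for $i\in K$,
$$\operatorname{dist}\big(y_i,\operatorname{span}\{y_j:j\ne i\}\big)^2=D_i'\le\|y_i\|^2\le2D_i'.\tag{11}$$

For $y\in E_S'$, put $h=(\tilde X')^{-\top}y$. Split it by coordinates as $h=h_S+h_{S^c}$, and define the linear map
$$Ty=(X')^\top h_S=(X')^\top h-X^\top h_{S^c}.$$
The second equality holds because $X$ and $X'$ agree outside $S$. Since $h_j=\langle y,v_j'\rangle$, we have $Ty_i=x_i'$.

By (3), $\|(X')^\top h\|\le\|y\|$ and $s\|h\|\le\|y\|$. Hence $\|X^\top h_{S^c}\|_X\le\|y\|$. Also, $P_S\tilde X^\top h_{S^c}=0$, so
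$$\|P_SX^\top h_{S^c}\|\le\|X-\tilde X\|\,\|h\|\le\|y\|.$$
It follows that
$$\|Ty\|_X\le2\|y\|,\qquad\|P_STy\|\le2\|y\|.\tag{12}$$
The second inequality and (11) prove (iii).

Next, impose on $y$ the linear conditions
$$(\tilde X'-X')^\top h=0,\qquad(\tilde X-X)^\top h_{S^c}=0,\qquad(\tilde X-\tilde X')_{S^c}\,y=0.$$
Their total rank is at most $k+k+2k=4k$. The first two give $Ty=y-\tilde X^\top h_{S^c}$, and the third gives $y\in E_S$. So $P_STy=y$ on a subspace of $E_S'$ of codimension at most $4k$.

Consequently, $P_ST$ has at most $4k$ singular values below $1$. Let $Z$ be the span of the corresponding right singular vectors. Then $\dim Z\le4k$ and
$$\|P_Sx_i'\|\ge\operatorname{dist}(y_i,Z)\qquad(i\in S).\tag{13}$$

Suppose exactly $m$ indices $i\in K$ satisfy $\operatorname{dist}(y_i,Z)^2<\|y_i\|^2/8$. Form the matrix whose rows are the corresponding unit vectors $y_i/\|y_i\|$, with singular values $\sigma_1\ge\dots\ge\sigma_m$. Projecting its rows onto $Z$ shows that
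$$\sum_{j>4k}\sigma_j^2\le m/8.$$
By the negative second moment identity, $\sum_j\sigma_j^{-2}$ is the sum of the inverse squared distances from each row to the span of the others. By (11), it is at most $2m$. The Cauchy–Schwarz inequality gives $(m-4k)_+^2\le m^2/4$, so $m\le8k$.

For every other $i\in K$, (11) and (13) give
$$\|P_Sx_i'\|^2\ge\|y_i\|^2/8\ge D_i'/8>0.$$
By (12), $\|x_i'\|_X\le2\sqrt8\,\|P_Sx_i'\|\le6\|P_Sx_i'\|$, so $x_i'$ is captured. ∎

### A.5 Proof of Lemma 2.4

Let $P_l$ be the projection $P_S$ after round $l$, with $P_0=0$. Put $\Delta_l=\|P_lx\|^2-\|P_{l-1}x\|^2$. By (4) and (10), given $X$, $x$ and the earlier rounds,
$$\mathbb E_*\Delta_l\le\frac{2\varepsilon}N\big(\|x\|_X+\|P_{l-1}x\|\big)^2.\tag{14}$$

Fix $X$ and $x\ne0$, and let $R=\|x\|_X^2/36$. If $x$ is captured, then
$$\sum_l\Delta_l\,\mathbf 1\{\|P_{l-1}x\|^2<R\}\ge R.$$
By (14), the left side has mean at most $98\varepsilon R$. Markov's inequality proves the first assertion.

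For the second assertion, fix $D>0$ and consider the event
$$\mathcal E_D=\{x\text{ is captured},\ D\le\|P_Sx\|^2<2D\}.$$
We control the small increments through the randomness of $S$, and the large ones through the randomness of $x$. Put
$$\xi_l=\min(\Delta_l/a,1)\,\mathbf 1\{\|x\|_X^2\le72D,\ \|P_{l-1}x\|^2<2D\},\qquad W=\sum_l\Delta_l\,\mathbf 1\{\Delta_l>a\}.$$
On $\mathcal E_D$, either $\sum_l\xi_l\ge D/(2a)$ or $W\ge D/2$.

*Small increments.* By (14), the conditional mean of $\xi_l$ is at most $196\varepsilon D/(Na)$. Since $e^\xi\le1+2\xi$ on $[0,1]$, successive conditioning gives
$$\mathbb E_*\exp\Big(\sum_l\xi_l\Big)\le e^{392\varepsilon D/a}\le e^{D/(4a)}.$$
So the first alternative has probability at most $e^{-D/(4a)}$.

*Large increments.* Condition on $(X,\omega)$. For $J\subseteq\{1,\dots,N\}$, the matrix $Q_J=\sum_{l\in J}(P_l-P_{l-1})$ is a projection of rank at most $|J|$. The choice $J=\{l:\Delta_l>a\}$ shows that
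$$e^{W/8}\le\sum_J\exp\big(\|Q_Jx\|^2/4-a|J|/8\big).$$
By (1) and the assumption on $a$,
$$\mathbb E_*e^{W/8}\le(1+10e^{-a/8})^N\le e.$$
So the second alternative has probability at most $e^{1-D/16}$.

As $a\ge4$, we conclude that $\mathbb P_*(\mathcal E_D)\le4e^{-D/(4a)}$. Summing over $D=2^ja$ for $j\ge0$ bounds the expectation in the lemma by
$$e^{1/16}+4\sum_{j\ge0}e^{-2^j/8}<13.\qquad∎$$

## References

[1] P. Sarkar, K. Khare and S. Srivastava (2026). Moment bounds for condition numbers and singular values of high-dimensional Gaussian random matrices: Applications and limitations. arXiv:2602.21487.

[2] S. J. Szarek (1991). Condition numbers of random matrices. *J. Complexity* **7**, 131–149.

[3] M. Rudelson and R. Vershynin (2008). The least singular value of a random square matrix is $O(n^{-1/2})$. *C. R. Math. Acad. Sci. Paris* **346**, 893–896.

[4] H. H. Nguyen and V. H. Vu (2018). Normal vector of a random hyperplane. *Int. Math. Res. Not.* **2018**, 1754–1778.

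[5] F. Wei (2017). Upper bound for intermediate singular values of random matrices. *J. Math. Anal. Appl.* **445**, 1530–1547.

[6] A. E. Litvak, K. Tikhomirov and N. Tomczak-Jaegermann (2019). Small ball probability for the condition number of random matrices. arXiv:1901.08655.

[7] M. Fernandez V and A. R. Polavarapu (2026). Intermediate singular values of random matrices under second-moment and anti-concentration assumptions. arXiv:2608.30722.

[8] M. Gregoratti and D. Maran (2020). Least singular value and condition number of a square random matrix with i.i.d. rows. arXiv:2004.06757.

[9] J. Mourtada (2019). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. arXiv:1912.10754.

[10] D. Holzmüller (2020). On the universality of the double descent peak in ridgeless regression. arXiv:2010.01851.

[11] H. H. Nguyen (2018). Random matrices: overcrowding estimates for the spectrum. *J. Funct. Anal.* **275**, 2197–2224.

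[12] J. Bourgain and L. Tzafriri (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* **57**, 137–224.

[13] M. Rudelson and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.
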